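# Noisy Multi-armed Bandit Game: Minimax Loss and the Maximum Load of Balls in Bins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $K$-armed bandit game in which an adaptive adversary must keep the total loss of some arm at most $L$, the player knows $L$, and the number of rounds is unrestricted. We prove that the minimax expected loss is $KM\pm O(K+\sqrt{KL})$, where $M$ is the expected maximum load when $L$ balls are thrown into $K$ bins. For $L\le K$ this determines the loss up to a constant per arm. For smaller budgets the loss grows in integer steps: for each fixed $j\ge1$, it is $(j+1+o(1))K$ when $K\to\infty$ and $K^{1-1/j}\ll L\ll K^{1-1/(j+1)}$. Against an oblivious adversary it stays at $(1/2+o(1))K$ whenever $L=o(K)$. The largest ratio between the two values is $(2+o(1))\ln K/\ln\ln K$.

**Keywords:** Online learning · Bandit problem · Minimax value · Balls and bins

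## 1 Introduction

In this paper, we ask how much a bandit player must lose when the best of $K$ arms has total loss at most $L$. The full-information version of this game, with binary losses, was solved by Abernethy, Warmuth and Yellin [2]. Abernethy and Warmuth [1] posed the minimax analysis of the bandit version as an open problem. Nakamura, Helmbold and Warmuth [11,12] treated the noise-free case $L=0$, in which an adaptive adversary forces loss $K-1-\Theta(1/T)$ in $T$ rounds. For $L>0$, earlier work concerns the order of the regret. Against oblivious adversaries this order is $K+\sqrt{KL}$, by the upper bound of Zhang [14] and the lower bounds in [5,7]. Against adaptive adversaries, Lykouris et al. [10] obtain $O(K\ln K+\sqrt{KL\ln K})$, and Bacchiocchi et al. [6] show that regret $\Omega(\sqrt{KT\ln K})$ can be forced for large $T$.

We study the value $V(K,L)$ of the game itself, with an adaptive adversary and no limit on the number of rounds. Let $M(K,L)$ be the expected number of balls in the fullest bin when $L$ balls are thrown independently and uniformly into $K$ bins. We show that, for all $K\ge2$ and $L\ge1$,

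$$V(K,L)=K\,M(K,L)\pm O\big(K+\sqrt{KL}\big).$$

The error has the order of the oblivious regret. The formula therefore gives every larger term of the value, and not only the leading one. For example, $V(K,K)=K\,\Gamma^{-1}(K)+O(K)$, where $\Gamma^{-1}$ is the inverse of the gamma function (cf. Gonnet [8]).

Close to the noise-free game we reduce the error to $o(K)$ and find an infinite sequence of phase transitions. As $K\to\infty$, the value is asymptotically $2K$ for $1\ll L\ll K^{1/2}$, then $3K$ for $K^{1/2}\ll L\ll K^{2/3}$, then $4K$ for $K^{2/3}\ll L\ll K^{3/4}$, and so on. These steps are caused entirely by adaptivity, since the oblivious value is asymptotically $K/2$ throughout this range.

Like the adversary of [6], ours favors many arms and withdraws the favor from arms that the player examines. It also balances the losses so that the player observes independent tosses of one fixed coin, in the spirit of the informed trader of Kyle [9]. Our player gives each arm a supply of tokens, which allows its losses to be counted one by one. It borrows implicit normalization from [4] and the suspension of bad arms from [3]. The supermartingale in its analysis is of the kind used in [4,13].

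## 2 Problem Setting

Write $[K]=\{1,\dots,K\}$, and let $K\ge2$ and $L\ge0$ be integers known to both sides. In round $t=1,\dots,T$, the adversary selects $\boldsymbol\ell_t\in[0,1]^K$ and the player selects $I_t\in[K]$. The player suffers and observes only $\ell_{t,I_t}$. Both sides may randomize. The vector $\boldsymbol\ell_t$ may depend on $I_1,\dots,I_{t-1}$, and the adversary is *oblivious* if it does not. On every play the adversary must satisfy

$$\min_{i\in[K]}\sum_{t=1}^T\ell_{t,i}\le L .$$

Let $V_T(K,L)$ be the infimum over players of the supremum over adversaries of $\mathbb E\sum_t\ell_{t,I_t}$, and let $V(K,L)=\sup_TV_T(K,L)$. Define $V^{\rm obl}(K,L)$ in the same way with oblivious adversaries. Both values are nondecreasing in $L$. Our adversaries use only $\{0,1\}$ losses, and our players do not use $T$. Constants in $O(\cdot)$ are absolute, and $f\ll g$ means $f/g\to0$.

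*Example 1.* Suppose that the player chooses uniformly at random and that all arms have loss 1 for $L$ rounds. The numbers of losses observed on the arms are then the loads of $L$ balls in $K$ bins. Every arm is still within the budget, including the one on which about $M(K,L)$ losses were seen. So that many observed losses are not enough to rule out an arm.

For $L\ge1$, put $\mu=L/K$ and $h(z)=z\ln(z/\mu)-z+\mu$. Let $x>\mu$ be the solution of $h(x)=\ln K$, and let $b=\ln(x/\mu)$. Then

$$\ln K=x(b-1+e^{-b})=bx-\mu(e^b-1).\tag{1}$$

We compare both $V(K,L)/K$ and $M(K,L)$ with $x$.

**Lemma 2.** *For $K\ge2$ and $L\ge1$, the following hold.*

1. $x\ge1$ *and* $xb^2\le2K$.
2. *Both $(x-\mu)/\ln K$ and $(x-\mu)/\sqrt L$ are $O(1+\sqrt\mu)$.*
3. $x-O(1+\sqrt\mu)\le M(K,L)\le x$.

*Proof.* If $\mu<1$, then $h(1)=\ln K-\ln L-1+\mu\le\ln K$. Hence $x\ge1$ in all cases, and (1) gives $b\le1+\ln K$. From (1) and $e^{-b}\ge(2-b)/(2+b)$,

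$$xb^2\le(2+b)\ln K\le(3+\ln K)\ln K\le2K .$$

This proves part 1. It also gives $x-\mu\le x\min\{1,b\}\le3(\ln K)/b$. If $b\le1$, then $\ln K\le xb^2/2\le e\mu b^2/2$. Thus

$$1/b\le1+2\sqrt\mu\tag{2}$$

for every $b$, which bounds $(x-\mu)/\ln K$. If $L\ge\sqrt K$, then $\ln K\le2\sqrt L$, and the bound on $(x-\mu)/\sqrt L$ follows. Otherwise $b\ge\ln(1/\mu)\ge\frac12\ln K$, so $x-\mu\le6$. This proves part 2.

Let $N$ be the maximum load. Then $e^{bM}\le\mathbb Ee^{bN}\le Ke^{\mu(e^b-1)}=e^{bx}$, so $M\le x$.

For the other direction, let $Y_1,\dots,Y_K$ be independent Poisson variables of mean $\mu$. Their sum is at most $L$ with probability at least $1/2$. Given their sum, they are distributed as the loads of that many balls. Hence

$$P\{N<k\}\le2\exp(-K\,P\{Y_1\ge k\}).\tag{3}$$

Let $d=1+\sqrt\mu$, and let $t\ge1$ satisfy $x-t-d\ge\mu$. The interval $[x-t-d,x-t]$ contains at least $d/2$ integers. By Stirling's bound, $Y_1$ takes each of them with probability at least $e^{-h(x-t)}/(e\sqrt x)$. We have $\sqrt x\le de^{b/2}$. Also $h(x)-h(x-t)\ge tb/2$, because $h'$ is concave and nonnegative on $[\mu,x]$ and $h'(x)=b$. Therefore $K\,P\{Y_1\ge x-t-d\}\ge e^{(t-1)b/2}/(2e)$, and (3) with $e^{-v}\le 1/v$ gives

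$$P\{N<x-t-d\}\le4e\cdot e^{-(t-1)b/2}.$$

This also holds when $x-t-d<\mu$, since $N\ge\mu$. Integrating over $t\ge1$ gives $x-M\le d+1+8e/b$. Now apply (2). □

## 3 Adversary's Strategy

The adversary keeps a hidden set of *live* arms, which all receive the same small loss. The number $\pi_i$ is the probability, given the player's observations, that arm $i$ is live. An arm that is not live receives just enough loss to make the player's expected loss on every arm equal to $q$. When an arm begins to look good, the adversary drops it at random so that $\pi_i$ returns to $1/2$.

**Algorithm 1.** Hide&Drop$[z,n]$

*Parameters:* a real $z>\mu$ and an integer $n\ge2Kz$. Put $q=Kz/n$ and $\lambda=L/n$.

*Initialize:* make each arm live independently with probability $1/2$. Set $\pi_i=1/2$ for all $i$, and $S_0=0$.

For $t=1,2,\dots$:

1. If $t>n$, or no arm is live, or $S_{t-1}=L$, leave the loop. Then give loss 1 to all arms for $L-S_{t-1}$ rounds, and loss 0 afterwards.
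2. Draw $\xi_t$ uniformly from $[0,1]$. Put $B_t=\mathbb 1\{\xi_t\le\lambda\}$ and $S_t=S_{t-1}+B_t$.
3. Give loss $B_t$ to each live arm. Give loss $\mathbb 1\{\xi_t\le\lambda+(q-\lambda)/(1-\pi_i)\}$ to each other arm $i$.
4. Observe $i=I_t$. Put $\pi'=\pi_i\lambda/q$ if $\ell_{t,i}=1$, and $\pi'=\pi_i(1-\lambda)/(1-q)$ otherwise.
5. If $\pi'>1/2$ and arm $i$ is live, drop it permanently with probability $1-1/(2\pi')$. In all cases, set $\pi_i\leftarrow\min\{\pi',1/2\}$.

The threshold in Step 3 is at most $2q\le1$. An arm that was live at the start of the last round executed in the loop has received exactly the losses $B_t$, so it ends the game with total loss $L$. If no round is executed, every arm does. Thus the strategy is legal for $T=n+L$.

## 4 Lower Loss Bound

Fix a player and let $L\ge1$. We analyze the *unstopped process*, which performs Steps 2–5 for all $n$ rounds. It agrees with the real game until the loop is left. Let $\Pi_t$ be the value of $\sum_i\pi_i$ after $t$ rounds of this process.

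**Lemma 3.** *In the unstopped process, the observed losses are independent Bernoulli variables of mean $q$. In the real game, the player's expected loss is at least*

$$L+K(z-\mu)\left(1-\frac1{\sqrt L}-\frac2n\sum_{t=0}^{n-1}\mathbb E\,e^{-\Pi_t}\right).$$

*Proof.* Let $\mathcal F_t$ be generated by the player's random seed and first $t$ observations. We show by induction that, given $\mathcal F_t$, the arms are live independently with probabilities $\pi_i$.

The arm $i=I_t$ is determined by $\mathcal F_{t-1}$. Given $\mathcal F_{t-1}$, its loss equals 1 with probability

$$\pi_i\lambda+(1-\pi_i)\Big(\lambda+\frac{q-\lambda}{1-\pi_i}\Big)=q .$$

The likelihood of the observation depends on the hidden states only through the state of arm $i$. So Bayes' rule preserves independence and changes $\pi_i$ to $\pi'$. Step 5 then changes this probability to $\min\{\pi',1/2\}$. This completes the induction and proves the first claim. It also shows that no arm is live after round $t$ with probability at most $\mathbb Ee^{-\Pi_t}$.

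Let $D_t=\ell_{t,I_t}-B_t\ge0$. The player's real loss is $L$ plus the sum of $D_t$ over the rounds executed in the loop. We have $\mathbb ED_t=q-\lambda$. Given the whole past, including the hidden states, $D_t$ has mean at most $2(q-\lambda)$. The expected loss is therefore at least

$$L+(q-\lambda)\sum_{t=0}^{n-1}\Big(1-2\,\mathbb Ee^{-\Pi_t}-2P\{S_t\ge L\}\Big).$$

Finally, $S_n$ is binomial with mean $L$, so

$$\lambda\sum_{t=0}^{n-1}P\{S_t\ge L\}=\mathbb E(S_n-L)_+=\tfrac12\mathbb E|S_n-L|\le\tfrac12\sqrt L .$$

Substituting $\lambda=L/n$ and $(q-\lambda)n=K(z-\mu)$ proves the lemma. □

**Lemma 4.** *For $n\ge2Kx$, Hide&Drop$[x,n]$ forces expected loss at least*

$$L+K(x-\mu)\left(1-\frac1{\sqrt L}-\frac{14}{\ln K}-\frac{2Kx}n\right).$$

*Proof.* Let $\eta_t=\ln\frac q\lambda$ if $\ell_{t,I_t}=1$, and $\eta_t=\ln\frac{1-q}{1-\lambda}$ otherwise. These variables are i.i.d. with mean

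$$\kappa=\int_\lambda^q\frac{q-v}{v(1-v)}\,dv .$$

Put $d=n\kappa/K$. Since $n\int_\lambda^q(q-v)v^{-1}dv=Kh(x)$, we have

$$\ln K\le d\le(\ln K)/(1-q).$$

The two values of $\eta_t$ differ by $\int_\lambda^q\frac{dv}{v(1-v)}\le b/(1-q)$. Hence $n\operatorname{Var}\eta_t\le2Kxb^2\le4K^2$ by Lemma 2.

For each arm, $N_{t,i}=\exp\big(-\sum_{t'\le t:\,I_{t'}=i}\eta_{t'}\big)$ is a nonnegative martingale with $N_{0,i}=1$. By Steps 4 and 5, after round $t$ we have

$$\pi_i=\frac{N_{t,i}}{2\max_{0\le t'\le t}N_{t',i}} .$$

Let $R_i=\ln\max_{0\le t\le n}N_{t,i}$. The maximal inequality gives $P\{R_i\ge v\}\le e^{-v}$, so $\mathbb ER_i\le1$. Define

$$W=\frac1K\left(\sum_iR_i+\max_{0\le t\le n}\sum_{t'=1}^t(\eta_{t'}-\kappa)\right)\ge0 .$$

Doob's $L^2$ inequality gives $\mathbb EW\le1+4=5$. Bounding the arithmetic mean of the $\pi_i$ by their geometric mean, we get

$$\Pi_t\ge\frac K2\exp(-td/n-W).$$

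Put $c=\ln(K/2)-W$, which is less than $d$. Since $e^{-\Pi_t}\le\min\{1,1/\Pi_t\}$,

$$\frac1n\sum_{t=0}^{n-1}e^{-\Pi_t}\le\frac1d\int_0^d\min\{1,e^{v-c}\}\,dv\le\frac{1+d-c}d\le q+\frac{1+\ln2+W}{\ln K}.$$

The expectation of the right side is at most $q+7/\ln K$. Apply Lemma 3. □

When $\mu$ is small, the same adversary also profits from the fact that losses come in whole units.

**Lemma 5.** *Fix an integer $j\ge1$. If $K\to\infty$ and $K\mu^j\to\infty$, then $V(K,L)\ge(j+1-o(1))K$.*

*Proof.* By monotonicity we may assume $L\le K^{1-1/(j+1)}$. Then $\mu\to0$ and $L\ge K\mu^j\to\infty$. Fix $\varepsilon\in(0,1/2)$, and take $z=j+1-2\varepsilon$ and any $n\ge2Kz$.

The number of observed 1-losses in the unstopped process is binomial with mean $Kz$. By Chebyshev's inequality, it is at most $(j+1-\varepsilon)K$ with probability $1-o(1)$. On this event, at least $\varepsilon K/(j+1)$ arms show at most $j$ losses each. An observed 0 never decreases $\pi_i$, and an observed 1 multiplies it by $\mu/z$. So, for every $t\le n$,

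$$\Pi_t\ge\frac{\varepsilon K}{2(j+1)}\Big(\frac\mu z\Big)^j\longrightarrow\infty .$$

These estimates are uniform over players. Lemma 3 gives $V(K,L)\ge(z-o(1))K$, and $\varepsilon$ is arbitrary. □

## 5 Player's Strategy

After observing a loss $\ell$, the player declares a *hit* with probability $\ell$. Its expected loss is thus the expected number of hits. Arm $i$ holds a real number $w_i$ of tokens and pays one token for each hit. After a hit, an internal clock $u$ advances and all arms receive new tokens, with the more probable arms receiving them faster.

**Algorithm 2.** Pay&Refill$[\alpha,\rho,\tau_0,U]$

*Parameters:* $\alpha>0$ and $\rho\ge0$ with $\alpha+\rho\ln2<1$, and $\tau_0>0$ and $U\in(0,\infty]$ such that $\tau(u)=\tau_0-\rho u$ is positive on $[0,U]$.

*Notation:*

$$y_i=\big(e^{w_i/\tau(u)}-1\big)_+,\qquad \hat y_i=e^{(w_i+1)/\tau(u)}-1,\qquad r(y)=1-\rho\ln2+\alpha(y-1).$$

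*Start of an epoch:* set $u=0$ and $w_i=\tau_0\ln2$ for all $i$, so that $y_i=1$.

In each round:

1. Choose $I_t=i$ with probability $y_i/K$, and declare a hit with probability $\ell_{t,i}$. If there is no hit, go to the next round.
2. Set $w_i\leftarrow w_i-1$.
3. Increase $u$ continuously, with $dw_k/du=r(\hat y_k)$ for all $k$, until $\sum_ky_k=K$ or $u=U$.
4. If $u=U$, the epoch is *completed*. Start a new one.

Only an arm with $w_i>0$ can be hit, and $r\ge r(0)>0$ on $[0,\infty)$. Hence $w_i>-1$ and $\hat y_i>0$ at all times. Step 2 makes $\sum_ky_k<K$. In Step 3 this sum grows continuously and each $w_k$ grows at rate at least $r(0)$. So Step 3 ends at a finite clock value, with all $w_k$ finite.

## 6 Upper Loss Bound

Let $y_{t,i}$ be the value of $y_i$ used in round $t$. The first lemma holds for every sequence of hits. It bounds the number of hits by the clock, and it bounds the clock by the hits on any single arm.

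**Lemma 6.** *Consider a moment of an epoch at which the clock is $u$. Let $\mathcal H_i$ be the set of rounds of this epoch in which arm $i$ has been hit, and let $e_i=\alpha\int_0^u\hat y_i\,du'$. Then*

$$|\mathcal H_i|<1+\tau(u)\ln2+(1-\alpha)u+e_i,\qquad\sum_ie_i\le\alpha K\int_0^u\big(2e^{1/\tau(u')}-1\big)\,du'.\tag{4}$$

*Further, let $s$ be a positive, nondecreasing, continuous function on $[0,\infty)$, and put $Q(y)=\int_1^y\frac{dv}{(1+v)s(v)}$. Suppose that*

$$s(y)\big(1+\rho Q(y)\big)-\rho\ln(1+y)\le r(y)\quad\text{for all }y>0.\tag{5}$$

*Then, for every arm $i$,*

$$u\le\sum_{t\in\mathcal H_i}\frac1{s(y_{t,i})}+\tau(u)Q(\infty)-\tau_0Q\big(2e^{1/\tau_0}-1\big).\tag{6}$$

*Proof.* The first part of (4) restates

$$-1<w_i=\tau_0\ln2-|\mathcal H_i|+\int_0^ur(\hat y_i)\,du'.$$

The second part follows from $1+\hat y_i\le e^{1/\tau}(1+y_i)$ and $\sum_iy_i\le K$.

For (6), regard $\psi=\tau Q(\hat y_i)$ as a function of $w_i$ and $\tau$. Since $\ln(1+\hat y_i)=(w_i+1)/\tau$,

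$$\frac{\partial\psi}{\partial w_i}=\frac1{s(\hat y_i)},\qquad\frac{\partial\psi}{\partial\tau}=Q(\hat y_i)-\frac{\ln(1+\hat y_i)}{s(\hat y_i)} .$$

During Step 3, condition (5) therefore gives

$$\frac{d\psi}{du}=\frac{r(\hat y_i)+\rho\ln(1+\hat y_i)}{s(\hat y_i)}-\rho Q(\hat y_i)\ge1 .$$

A hit on arm $i$ in round $t$ lowers $w_i$ by 1 and lowers $\hat y_i$ to exactly $y_{t,i}$. As $s$ is nondecreasing, it lowers $\psi$ by at most $1/s(y_{t,i})$. Initially $\psi=\tau_0Q(2e^{1/\tau_0}-1)$, and at the given moment $\psi\le\tau(u)Q(\infty)$. □

*Remark 7.* Take $\rho=0$ and $U=\infty$. Then there is one epoch, $\tau$ is constant, and $s=r$ satisfies (5). Put $\delta=e^{1/\tau}-1$, and let $H$ be the total number of hits. Since $r(y)\ge\alpha y$, Lemma 6 gives

$$H\le K\big(1+\tau+(1+2\alpha\delta)u\big),\qquad u\le\sum_{t\in\mathcal H_i}\frac1{r(y_{t,i})}+\frac{\tau}{\alpha(1+\delta)}\quad(i\in[K]).\tag{7}$$

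The adversary's budget enters the analysis only through the next lemma.

**Lemma 8.** *For $a>0$, let $G_i$ be the sum of $\ln(1+a/y_{t,i})$ over all hits on arm $i$, and let $G=\min_iG_i$. Then*

$$\mathbb E\,e^{G}\le Ke^{a\mu}.$$

*The same bound holds conditionally on the past if hits are counted from the start of any epoch. Against an oblivious adversary, the factor $K$ can be omitted.*

*Proof.* Given the past and $\boldsymbol\ell_t$, arm $i$ is hit with probability $y_{t,i}\ell_{t,i}/K$. So round $t$ multiplies $e^{G_i}$ by a factor of conditional mean at most $1+a\ell_{t,i}/K\le e^{a\ell_{t,i}/K}$. Hence $Z_i=\exp\big(G_i-\frac aK\sum_t\ell_{t,i}\big)$ has mean at most 1.

Some arm has total loss at most $L$, so $e^G\le e^{a\mu}\sum_iZ_i$. The same argument applies from the start of an epoch, because losses are nonnegative. Against an oblivious adversary, condition on the loss sequence and use only the $Z_i$ of its best arm. □

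**Lemma 9.** *For $K\ge2$ and $L\ge1$, Pay&Refill with suitable parameters has expected loss at most $K\big(x+O(1+\sqrt\mu)\big)$ for every $T$.*

*Proof.* Take $a=e^b-1$. By (1), Lemma 8 reads $\mathbb Ee^G\le e^{bx}$. Put $\theta=\theta(y)=\ln(1+a/y)$ and $s_0(y)=b/\theta$. Then $s_0(1)=1$ and

$$s_0'(y)=\frac{ab}{y(y+a)\theta^2}=\frac ba\left(\frac{\sinh(\theta/2)}{\theta/2}\right)^2.\tag{8}$$

The last expression decreases in $y$, so $s_0$ is concave. Set

$$\alpha=s_0'(1)=(1-e^{-b})/b<\min\{1,1/b\}.$$

If $s\ge s_0$, then the sum in (6) is at most $G_i/b$.

*Case 1: $b\le10$.* Use Remark 7 with $\delta=1/(\alpha\sqrt x)$. The line $r$ is the tangent to $s_0$ at 1, so $r\ge s_0$. Moreover, $\tau=1/\ln(1+\delta)\le(1+\delta)/\delta\le1+\sqrt x$. Thus (7) gives $u\le G/b+\sqrt x$. Jensen's inequality gives $\mathbb EG\le bx$, and so

$$\mathbb EH\le K\Big(2+\sqrt x+\big(1+2/\sqrt x\big)\big(x+\sqrt x\big)\Big)=K\big(x+4\sqrt x+4\big).$$

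This suffices, because $x\le e^{10}\mu$.

*Case 2: $b>10$.* Now $\sqrt x$ can be much larger than $1+\sqrt\mu$. We let $\tau$ decrease and use the curvature of $s_0$ to pay for the decrease. Note that $\alpha<1/10$. Take $\rho=1/2$ and

$$s(y)=1+\alpha\int_1^y\max\{\alpha,v^{-1/2}\}\,dv .$$

We first show $s\ge s_0$. We have $a\alpha^2=e^b(1-e^{-b})^3/b^2>e^4$, so $\theta\ge4$ for $y\le\alpha^{-2}$. In this range, (8) gives

$$\frac{ys_0''(y)}{s_0'(y)}=-1-\frac y{y+a}+\frac{2a}{(y+a)\theta}\le-\frac12 .$$

Thus $\sqrt y\,s_0'(y)$ is nonincreasing there. It follows that $s_0'\ge s'$ on $(0,1]$ and $s_0'\le s'$ on $[1,\alpha^{-2}]$. Beyond $\alpha^{-2}$, concavity gives $s_0'\le\alpha^2=s'$. Since $s(1)=s_0(1)$, we get $s\ge s_0$.

Next we verify (5). Its two sides agree at $y=1$, and their derivatives are $s'(1+Q/2)$ and $\alpha$.

For $y\le1$, the bounds $s\ge1-2\alpha\ge4/5$ and $1+v\ge2\sqrt v$ give $Q(y)\ge-\frac54(1-\sqrt y)$. Hence $1+Q/2\ge\sqrt y$, and $s'(1+Q/2)\ge\alpha$.

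For $y\ge1$, the bound $s(v)\ge\max\{1,\alpha^2v\}$ on $[1,\infty)$ gives

$$Q(y)\le\ln y,\qquad Q(\infty)\le1+2\ln(1/\alpha).$$

Hence $1+Q/2\le\min\{\sqrt y,1/\alpha\}$, and $s'(1+Q/2)\le\alpha$. This proves (5).

Now choose

$$U=x+\frac{\ln(2x)}b+3,\qquad\tau_1=\frac1{\ln(1/\alpha)},\qquad\tau_0=\tau_1+\frac U2 .$$

Then $\tau(U)=\tau_1<1\le\tau_0\le U\le5x$ and $\tau_1Q(\infty)\le3$. The subtracted term in (6) is nonnegative. So an epoch can be completed only if its hits give

$$G\ge b(U-3)=bx+\ln(2x).$$

By Lemma 8 and Markov's inequality, this has conditional probability at most $1/(2x)$. The expected number of epochs started is therefore at most $(1-1/(2x))^{-1}\le1+1/x$.

Sum (4) over the arms, and note that $u+\tau(u)\ln2$ increases with $u$. The number of hits in one epoch is at most

$$K\left(U+2+4\alpha\int_{\tau_1}^{\tau_0}\big(e^{1/\tau}-1\big)\,d\tau\right)\le K\big(U+6+8\alpha\ln U\big).$$

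Here we bounded the integrand by $1/\alpha$ on $[\tau_1,1]$ and by $2/\tau$ on $[1,\tau_0]$. Finally, $\alpha\le1/b$ and $(\ln x)/b=1+(\ln\mu)/b\le1+\sqrt\mu$. So each epoch has at most $K(x+O(1+\sqrt\mu))$ hits. Multiplying by $1+1/x$ preserves this form, since $x\ge1$. □

For small budgets we use a player that does not depend on $L$. For $0<\varepsilon\le1/6$, let $\mathcal P_\varepsilon$ be the player of Remark 7 with $\tau=\varepsilon^2$ and $\alpha=\varepsilon/(1+\delta)$.

**Lemma 10.** *Let $j\ge0$ be an integer, $0<\varepsilon\le1/(6j+6)$ and $a>0$. Put $A=1/(\alpha\varepsilon)$ and $\Lambda=\ln(1+a/A)$, and define $G$ as in Lemma 8. On every play of $\mathcal P_\varepsilon$ we have $H\le2K(1+G/\Lambda)$. If $G<(j+1)\Lambda$, then*

$$H\le(j+1)(1+4\varepsilon)K .$$

*Proof.* Consider an arm with $G_i=G$. Each of its hits with $y_{t,i}\le A$ adds at least $\Lambda$ to $G$. So there are at most $\lfloor G/\Lambda\rfloor$ such hits, and each has $1/r(y_{t,i})\le1/(1-\alpha)$.

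The function $y\ln(1+a/y)$ is increasing. So for $y>A$,

$$\frac1{r(y)}\le\frac1{\alpha y}\le\frac{\varepsilon\ln(1+a/y)}\Lambda .$$

The second inequality of (7) now gives

$$u\le\frac{\lfloor G/\Lambda\rfloor}{1-\alpha}+\varepsilon\frac G\Lambda+\varepsilon .$$

Since $\alpha$ and $\alpha\delta$ are at most $\varepsilon\le1/6$, the first inequality of (7) gives $H\le2K(1+G/\Lambda)$.

Suppose that $G<(j+1)\Lambda$. Then $u\le j+(3j+2)\varepsilon$, so $\tau+u\le j+1/2$. By (4), every arm $k$ satisfies $|\mathcal H_k|<j+3/2+e_k$. If $e_k\le1/2$, integrality gives $|\mathcal H_k|\le j+1$. Hence $|\mathcal H_k|\le j+1+2e_k$ in all cases. Also by (4),

$$\sum_ke_k\le\alpha(1+2\delta)Ku\le2\varepsilon(j+1)K .$$

Summing over $k$ completes the proof. □

## 7 Minimax Loss

**Theorem 11.** *There is an absolute constant $C$ such that, for all integers $K\ge2$ and $L\ge1$,*

$$\big|V(K,L)-K\,M(K,L)\big|\le C\big(K+\sqrt{KL}\big).$$

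*The same holds with $x$ in place of $M(K,L)$.*

*Proof.* Let $n\to\infty$ in Lemma 4 and apply part 2 of Lemma 2. This gives $V(K,L)\ge Kx-O(K(1+\sqrt\mu))$. Lemma 9 gives the matching upper bound. Part 3 of Lemma 2 replaces $x$ by $M(K,L)$, and $K(1+\sqrt\mu)=K+\sqrt{KL}$. □

For $L=K$, the equation for $x$ is $x\ln x-x+1=\ln K$. Stirling's formula then gives $x=\Gamma^{-1}(K)+O(1)$, which is the example stated in Sect. 1.

**Theorem 12.** *Fix an integer $j\ge1$ and let $K\to\infty$.*

1. *If $L\gg K^{1-1/j}$, then $V(K,L)\ge(j+1-o(1))K$.*
2. *If $L\ll K^{1-1/(j+1)}$, then $V(K,L)\le(j+1+o(1))K$.*

*In particular, $V(K,L)/K\to j+1$ when both conditions hold.*

*Proof.* Part 1 is Lemma 5. For part 2 we may assume $L\ge1$, and the hypothesis says that $K\mu^{j+1}\to0$. Fix $\varepsilon\le1/(6j+6)$, play $\mathcal P_\varepsilon$, and take $a=1/\mu$. Then $A$ is a constant and $\Lambda\to\infty$.

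Lemma 8 gives $P\{G\ge v\}\le eKe^{-v}$. Let $E$ be the event $G\ge(j+1)\Lambda$, and put $p=eK(A\mu)^{j+1}$, which tends to 0. Then

$$P(E)\le p,\qquad\mathbb E[G\,\mathbb 1_E]\le\big((j+1)\Lambda+1\big)p .$$

By Lemma 10, $\mathbb E[H\mathbb 1_E]=o(K)$, and $H\le(j+1)(1+4\varepsilon)K$ outside $E$. These bounds are uniform in $T$ and in the adversary, and $\varepsilon$ is arbitrary. □

*Remark 13.* When both conditions hold, the maximum load $N$ satisfies $P\{N<j\}\to0$ by (3). Counting sets of $j+1$ balls in a common bin gives $\mathbb E(N-j)_+\le K\mu^{j+1}\to0$. Hence $V(K,L)=K(M(K,L)+1+o(1))$ in this range, and the term $K$ in Theorem 11 cannot be removed. The noise-free value $K-1$ of [11] is the case $M=0$ of the same formula.

**Corollary 14.** *Let $K\to\infty$. If $L=K^{\beta+o(1)}$, where $0<\beta<1$ and $1/(1-\beta)$ is not an integer, then*

$$V(K,L)\sim\Big\lceil\frac1{1-\beta}\Big\rceil K .$$

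*If $L\ge K^{1-o(1)}$, then $V(K,L)-L\sim KM(K,L)-L$. Explicitly,*

$$V(K,L)-L\sim\begin{cases}\dfrac{K\ln K}{\ln\big((K\ln K)/L\big)}&\text{if }L\ll K\ln K,\\[2ex](\gamma-c)K\ln K&\text{if }L\sim cK\ln K\text{ for a constant }c>0,\\[1ex]\sqrt{2KL\ln K}&\text{if }L\gg K\ln K,\end{cases}$$

*where $\gamma>c$ solves $\gamma\ln(\gamma/c)-\gamma+c=1$.*

*Proof.* The first claim is Theorem 12 with $j=\lfloor1/(1-\beta)\rfloor$.

For the second, we check that $1+\sqrt\mu=o(x-\mu)$. Since $h(x)\le(x-\mu)^2/(2\mu)$, we have $x-\mu\ge\sqrt{2\mu\ln K}$, which settles the case $\mu\ge1$. For $\mu<1$, we have $\ln K\le x\ln x+x\ln(K/L)$ and $\ln(K/L)=o(\ln K)$, so $x\to\infty$.

By Theorem 11, both $V-L$ and $KM-L$ are thus asymptotic to $K(x-\mu)$. Write $x=\mu(1+v)$ and $t=(\ln K)/\mu$, so that $(1+v)\ln(1+v)-v=t$. The solution is continuous in $t$. It satisfies $v\sim t/\ln t$ as $t\to\infty$ and $v\sim\sqrt{2t}$ as $t\to0$. □

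**Corollary 15.** *Let $K\to\infty$. If $L=o(K)$, then $V^{\rm obl}(K,L)=(1/2+o(1))K$. Moreover,*

$$\sup_{L\ge0}\frac{V(K,L)}{V^{\rm obl}(K,L)}=(2+o(1))\frac{\ln K}{\ln\ln K}.$$

*Proof.* An oblivious adversary can give all arms loss 1 for $L$ rounds, and then give loss 1 to all but one uniformly chosen arm for $K$ rounds. Hence

$$V^{\rm obl}(K,L)\ge L+(K-1)/2.\tag{9}$$

For the upper bound, we may assume $1\le L=o(K)$. Fix an integer $m\ge1$ and $\varepsilon\le1/6$. Split the arms into $m$ groups of nearly equal size, order the groups uniformly at random, and visit them cyclically. On a group of size $K'$, run a fresh copy of $\mathcal P_\varepsilon$, and move on when its number of hits exceeds $(1+4\varepsilon)K'$.

Consider a visit to the group that contains a fixed best arm. Apply Lemma 10 with $j=0$ and $a=K'/L\to\infty$, together with the oblivious part of Lemma 8. Conditionally on the past, the player leaves this group with probability at most $e^{1-\Lambda}=o(1)$. So the expected number of visits to all groups is at most $(m+1)/2+o(1)$. Each visit has at most $(1+4\varepsilon)\lceil K/m\rceil+1$ hits. Taking $m$ large and $\varepsilon$ small proves the first claim.

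Put $R=\ln K/\ln\ln K$. For every $\beta>0$ we have $\ln K=h(x)\ge\beta x-\mu(e^\beta-1)$. The choice $\beta=\ln R$ gives, uniformly in $L\ge1$,

$$x\le(1+o(1))R+o(R)\,\mu .\tag{10}$$

Theorem 11, (9) and (10) bound the ratio by $(2+o(1))R$. For $L=0$ the ratio is at most 2, because $V(K,0)\le K-1$.

Conversely, take $L=\lceil K/\ln\ln K\rceil$. By (10), $x\le\ln K$ for large $K$. Then $\ln K\le x\ln(x/\mu)$ gives $x\ge(1-o(1))R$. Thus $V(K,L)\ge(1-o(1))KR$, while $V^{\rm obl}(K,L)\sim K/2$. □

## 8 Concluding Remark

As $K\to\infty$, our results give the asymptotic value of the game for all budgets outside the transition windows $L=\Theta(K^{1-1/j})$, $j=1,2,\dots$. Inside the $j$th window we know only that the limit points of $V(K,L)/K$ lie in $[j,j+1]$. The shape of the transitions is open, including the limit for $L=1$. For fixed $K$, the error in Theorem 11 has the same order as the regret, so the leading constant of the regret is not determined there. Finding exactly minimax strategies, as asked in [1], also remains open.
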